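# Regret-Optimal Online Caching for All Update Periods at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online caching with restricted switching when the policy is never told the update schedule. The policy publishes a list of $C$ files in each of $T$ slots, and the cache copies the current list at its update slots. Known regret-optimal policies choose their learning rate using the schedule. We show that a single policy has regret $O(\sqrt{CrT})$ for every $r$ and every schedule whose updates are at most $r$ slots apart. Up to an absolute constant, this matches the lower bound for a known period $r$. The result extends to switching costs, and can be combined with bounded regret under stochastic requests. In contrast, Follow the Perturbed Leader, like every policy that looks only at request counts, loses a polynomial factor for some period. We also obtain order-optimal bounds for all irregular schedules when the library size is fixed, and for unsynchronized replicas when the cache is large.

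**Keywords:** Online caching · restricted switching · regret bounds

## 1 Introduction

A cache stores $C$ files from a library of $L$ files and tries to hold those that will be requested next. In a content delivery network, one controller may compute the placement for many edge caches. Each of them refreshes its contents when its own bandwidth allows, so the controller need not know how old its decisions will be when they are used.

Caching policies are commonly compared by their regret against the best fixed cache, under either i.i.d. or adversarial requests. Least Frequently Used (LFU) has bounded regret in the first model [4]. Online gradient ascent [11] and Follow the Perturbed Leader (FTPL) [1] have regret of order $\sqrt T$ in the second, and FTPL keeps this order when fetches are charged [9].

Faizal, Singh, Karamchandani and Moharir [6] studied *restricted switching*, where the cache changes only at prescribed slots. They showed that FTPL with learning rate $\sqrt{rt}$ is order-optimal when updates occur every $r$ slots. They left tight bounds for irregular schedules, and the inclusion of switching costs, for future work. Gradient policies attain $O(\sqrt{CrT})$ for period $r$ [5,16]. The policy of Carra and Neglia [5] is the closest to our setting: it revises its probabilities after every request and the cache once per period. All these policies are tuned to $r$, and the adaptive rates of [7] are computed from the observed batches. We ask whether the policy needs to know the schedule at all.

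A similar question has been studied for delayed feedback, where learners adapt to unknown delays [8,12,13,15]. Such a learner sees when its feedback arrives and acts differently for different delays. Our policy has no such signal. The same sequence of decisions must be good for fast and slow caches.

### 1.1 Our contributions

In Section 3 we propose a hysteresis-based policy, HYST. In Section 4 we show that, with a cost $D$ per fetch, it attains the optimal regret $O(\sqrt{C(r+D)T})$ for all periods $r$ simultaneously. For fixed $L\ge 2C$ and $D=0$, it is order-optimal on every schedule, however irregular. We also show that every count-based policy is a factor $\Omega(T^{1/6})$ from optimal for some period, and give an anytime variant of HYST with bounded stochastic regret. In Section 5 we treat requests that are routed arbitrarily among unsynchronized caches. All proofs are in the appendices.

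## 2 Problem formulation

*Cache configuration.* Let $1\le C<L$ and $T\ge C$. Let $\mathcal Y$ be the set of vectors in $\{0,1\}^L$ with exactly $C$ ones.

*File requests.* The request in slot $t$ is a one-hot vector $\boldsymbol x_t$. *Adversarial* requests are arbitrary but fixed in advance. *Stochastic* requests are i.i.d. with unknown popularities $\mu_1\ge\dots\ge\mu_L$, and we assume $\Delta_{\min}=\mu_C-\mu_{C+1}>0$.

*Caching policy.* Before request $t$, the policy publishes a random $\boldsymbol y_t\in\mathcal Y$. It observes only the earlier requests. Request $t$ is served from $\boldsymbol y_{a(t)}$, where $1\le a(t)\le t$. The function $a$ is fixed in advance and is never revealed.

*Problem settings.*

1. **Setting 1: Unknown update schedule.** The horizon is cut into consecutive blocks of lengths $r_1,\dots,r_s$, and $a(t)$ is the first slot of the block containing $t$. We write $r=\max_i r_i$ and $Q=\sum_i r_i^2$, so that $T\le Q\le rT$. The schedule has *period* $r$ if every block except possibly the last has length $r$.
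2. **Setting 2: Unsynchronized replicas.** The function $a$ is arbitrary subject to $t-a(t)<r$, where $r\le T$, and $D=0$. This describes several caches that each refresh at least every $r$ slots, with each request sent to any one of them.

*Performance metric.* The adversarial regret is
$$
R_A^\pi(T,D;a)=\sup_{\boldsymbol x_1,\dots,\boldsymbol x_T}\Big\{\max_{\boldsymbol u\in\mathcal Y}\sum_{t=1}^T\mathbb E\langle \boldsymbol u-\boldsymbol y_{a(t)},\boldsymbol x_t\rangle+\frac D2\sum_{t=1}^{T-1}\mathbb E\|\boldsymbol y_{a(t+1)}-\boldsymbol y_{a(t)}\|_1\Big\}.
$$
For the stochastic regret $R_S^\pi$, we take $\boldsymbol u$ to be the $C$ most popular files and average over the requests.

Appending requests for a file of the best fixed cache cannot decrease the regret. Hence an adversarial bound for horizon $T$ also holds for shorter sequences. We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants, and logarithms are to base 2.

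## 3 Policies

### 3.1 Count-based policies

A policy is *count-based* if the distribution of $\boldsymbol y_t$ depends on the past only through $\sum_{\tau<t}\boldsymbol x_\tau$. It may also depend on $T$. Examples are LFU with ties broken by index, and FTPL and W-FTPL [6] with any deterministic sequence of learning rates.

### 3.2 The hysteresis policy (HYST)

Let $W_k=2^k\sqrt{(1+D)T/C}$, so that $W_k\ge1$. Each file has a caching probability $p$ and a *level* $k\ge0$. Its *width* $w=W_k$ plays the role of an inverse step size.

*Trackers.* For $1\le j\le\lceil\log T\rceil$, each file has a *floor* $v_j^-\le p$ and a *ceiling* $v_j^+\ge p$. We call these its trackers, and give each of the two the weight $\gamma_j=1/(2j(j+1))$. The total weight is at most 1. When $p$ moves to $p'$, the trackers become
$$
(v_j^-)'=\min\{p',\,v_j^-+2^{-j}(p'-p)_+\},\qquad (v_j^+)'=\max\{p',\,v_j^+-2^{-j}(p-p')_+\}.\tag{1}
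$$

*Moving a file.* With sums running over all trackers $v$, define
$$
\phi(p')=w\Big[(p'-p)+\sum_v\gamma_v(v'-v)\Big].
$$
Each $v'-v$ is continuous and nondecreasing in $p'$, and lies between $0$ and $p'-p$. So $\phi$ is continuous and strictly increasing, with $\phi(p)=0$. Given an *income* $z\in[-1,1]$, the file moves to the solution of $\phi(p')=z$, clipped to $[0,1]$. Thus
$$
z=\phi(p')+\kappa^+-\kappa^-,\tag{2}
$$
where the *overflow* $\kappa^+\ge0$ vanishes unless $p'=1$, and the *underflow* $\kappa^-\ge0$ vanishes unless $p'=0$. The move earns the *credit*
$$
g=w\sum_v\gamma_v(p'-v')(v'-v).
$$

*Stages.* A *stage* is the time that one file spends at one level, and it may be empty. When a stage starts, all trackers are reset to the current $p$, which we call the *entry value* $e$. We write $G$, $K^+$ and $K^-$ for the totals of $g$, $\kappa^+$ and $\kappa^-$ in the stage.

> **Algorithm 1: HYST$(T,D)$**
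>
> Start every file at level 0 with $p=C/L$. In slot $t$:
> 1. Publish $\boldsymbol y_t$ with $\mathbb E\boldsymbol y_t=\boldsymbol p_t$, and receive $\boldsymbol x_t$.
> 2. Move each file $i$ with income $x_{t,i}-\lambda_t$. The *price* $\lambda_t\in[0,1]$ is the least value for which $\sum_i p_{t+1,i}=C$.
> 3. *Promotion.* Raise by one level every file whose current stage has $\max\{G,K^+,K^-\}\ge4w$.
> 4. *Closing.* For $k=0,1,\dots$: if the sum of $G+K^+$ over all stages at level $k$ has just reached $13CW_k$, raise every file of level at most $k$ to level $k+1$.

The price exists by continuity, since no probability falls at price 0 and none rises at price 1.

In step 1 we use the online rounding of Blum, Burch and Kalai [2], which gives
$$
\mathbb E\boldsymbol y_t=\boldsymbol p_t,\qquad \mathbb E\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1\le2\|\boldsymbol p_{t+1}-\boldsymbol p_t\|_1.\tag{3}
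$$
To shift mass $\epsilon$ between two files, it removes the first from an $\epsilon$-measure of caches and adds the second to an $\epsilon$-measure. It then pairs overfull caches with underfull ones and transfers one file within each pair.

Without trackers and levels, HYST is online gradient ascent. The trackers make $p$ move faster at the start of a swing than at its end. A cache that updates in every slot therefore gains extra hits from each swing, and the credit measures this gain. Swings are also what hurts a slow cache. HYST spends the fast cache's gains on reducing its step size, before the slow cache has lost too much. The trackers and their energy identity are modelled on hysteresis operators [3]. Letting past gains set the step size is an idea from coin betting [10].

### 3.3 LFU then HYST (L-HYST)

This variant does not need $T$. Let $T_0=\lceil C(1+D)\rceil$. As in W-FTPL [6], the policy first waits: it publishes a fixed list for $T_0$ slots. Epoch $n\ge1$ consists of the slots in $(2^{n-1}T_0,2^nT_0]$.

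In each epoch, the policy publishes the LFU list, computed from all requests so far, for as long as that list stays unchanged. From the first slot in which the list changes, it runs a new copy of HYST until the epoch ends, with the epoch length as horizon. Alternating between the leader and a robust policy is a familiar device [14].

## 4 Setting 1: Unknown update schedule

### 4.1 Adversarial requests

Let $R_r^\pi$ be the largest value of $R_A^\pi(T,0;a)$ over schedules whose blocks have length at most $r$.

**Theorem 1.** *Under adversarial requests, the following hold.*

*(a) Let $L\ge2C$. Every policy, even one that knows the schedule, satisfies*
$$R_A^\pi(T,0;a)\ge\tfrac14\min\{Q/r,\sqrt{CQ}\}\ge\tfrac14\sqrt Q.$$
*If the schedule has period $r$, then $R_A^\pi(T,D;a)\ge\frac1{12}\min\{T,\sqrt{C(r+D)T}\}$.*

*(b) Let $L=2$ and $C=1$. Every count-based policy satisfies, for all $r\le T$,*
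$$R_r^\pi\gtrsim\min\{T,\ rT/R_1^\pi\}.$$

*(c) For every schedule,*
$$R_A^{\rm HYST}(T,D;a)\lesssim\sqrt{C(r+D)T}.$$

*(d) For every schedule,*
$$R_A^{\rm HYST}(T,0;a)\lesssim\sqrt Q\,\min\{L,\ \sqrt C\log^2(2Q/T)\}.$$

Part (a) is the benchmark. It uses the random requests of [1,6], with a fourth-moment estimate that removes their error terms.

Part (b) shows that no choice of learning rates lets FTPL serve all periods. A count-based policy with $R_1^\pi=O(\sqrt T)$ has linear regret when $r\approx\sqrt T$. Every count-based policy exceeds $\sqrt{rT}$ by a factor $\Omega(T^{1/6})$ either at $r=1$ or at $r\approx T^{2/3}$. A policy that is optimal for all periods must therefore use the order of the requests.

Part (c) is our main result. It matches part (a) whenever $L\ge2C$ and $C(r+D)\le T$. So not knowing the period costs only an absolute constant, whatever the library size.

Part (d) shows that, for fixed $L\ge2C$, the optimal regret of every schedule is $\Theta(\sqrt{\sum_i r_i^2})$, and that one policy attains this order on all of them.

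### 4.2 Stochastic requests

**Theorem 2.** *For every horizon and every schedule, L-HYST satisfies:*

*(a) $R_A(T,D;a)\lesssim\sqrt{C(r+D)T}$.*

*(b) $R_S(T,D;a)\le r+O\big((1+CD)(T_0+\Delta_{\min}^{-2}\log L)\big)$.*

Since $\Delta_{\min}\le1/C$, the bound in part (b) is $r+O(\Delta_{\min}^{-2}\log L)$ when $D=0$. This is the order that [6, Theorem 4] gives for FTPL($\sqrt t$), whereas the adversarial guarantee in [6] requires FTPL($\sqrt{rt}$). L-HYST has both guarantees without knowing $r$ or $T$.

## 5 Setting 2: Unsynchronized replicas

The adversary is stronger here, because it can send each request to the replica that is least likely to hold the file.

**Theorem 3.** *For every $r$ and every $a$ with $t-a(t)<r$, both HYST and L-HYST satisfy*
$$R_A(T,0;a)\lesssim\sqrt{rT}\,\big(\sqrt C+\log^2(2r)\big).$$
*Theorem 2(b) also remains valid.*

The logarithm is added to $\sqrt C$ rather than multiplied by it. When $L\ge2C$, $Cr\le T$ and $C\ge\log^4(2r)$, the bound is thus within a constant factor of the optimum for a single cache with known period $r$. The proof uses a feature specific to caching: the average price is $O(1/C)$.

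## 6 Conclusion

One sequence of placements can be regret-optimal for all update periods at once, although no count-based policy can produce it. Two directions remain. (1) For irregular schedules and large libraries, we have not removed the factor $\log^2(2Q/T)$ in Theorem 1(d). (2) We have not optimized the constants, the running time or the logarithm in Theorem 3, and we have not tested the policies on traces.

## A Proof of part (a) of Theorem 1

For each block, independently draw one of the first $2C$ files uniformly and request it throughout the block. Any policy has at most $T/2$ expected hits.

Split these files into $C$ pairs. Caching the more requested file of each pair gives $T/2+(C/2)\mathbb E|Y|$ expected hits. Here $Y=\sum_i r_i\xi_i$, where the $\xi_i$ are independent, equal $\pm1$ with probability $1/(2C)$ each, and are zero otherwise. We have $\mathbb EY^2=Q/C$ and $\mathbb EY^4\le(Q/C)(r^2+3Q/C)$. By Hölder's inequality, the regret is at least
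$$
\frac C2\cdot\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{Q}{2\sqrt{r^2+3Q/C}}\ge\frac14\min\{Q/r,\sqrt{CQ}\}.
$$
For period $r$ we have $Q\ge rT/2$, so this is at least $\frac18\min\{T,\sqrt{CrT}\}$.

Now repeat the construction with runs of length $\min\{T,\lfloor D\rfloor+1\}$ in place of the blocks. Suppose the requested file is absent at the start of its run. Then the run yields at most $D$ hits, and any hit requires a fetch during the run. So the expected net reward is again at most $T/2$, and the regret is at least $\frac18\min\{T,\sqrt{CDT}\}$. The larger of the two bounds gives the claim. ∎

## B Proof of part (b) of Theorem 1

Let $f(n_1,n_2)$ be the probability of publishing file 1 when the counts are $(n_1,n_2)$. Put $A=2R_1^\pi+\sqrt T$. By part (a), $A\le6R_1^\pi$. Let $M$ be the least multiple of $r$ with $M\ge4A$. Since $M\le r+24R_1^\pi$, it suffices to show $R_r^\pi\gtrsim rT/M$.

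If $M>\sqrt{rT}/16$, this follows from part (a). Otherwise put $N=\lfloor T/8\rfloor$, so that $M\le T/16\le N$.

*Step 1: the policy must favour the leader.* Fix $1\le j\le2N$. Draw requests by fair coin tosses until one count reaches $j$. Let $\tau$ be this time and $\delta=2j-\tau$ the difference of the counts. Then request the other file until its count is $j+M+1$.

The coin tosses yield $j-\mathbb E\delta/2$ expected hits, and the next $\delta$ requests yield at most $\delta$. By optional stopping, $\mathbb E\delta^2=\mathbb E\tau\le T$. Each file reaches $j$ first with probability $1/2$, and the best fixed cache has $j+M+1$ hits. The definition of $R_1^\pi$ therefore gives
$$
\sum_{k=0}^{M}\big[1-f(j+k,j)+f(j,j+k)\big]\le A.
$$

*Step 2: finding a steep band.* Summing these inequalities over $j$ gives
$$
\sum_{j=M+1}^{M+N}\sum_{k=1}^M\big[f(j-k+M,j)-f(j-k,j)\big]\ge NM-2NA\ge\frac{NM}2.
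$$
Each bracket telescopes into $M/r$ differences of step $r$. Averaging over $k$, these differences, and the residue of $j$ modulo $r$, we find an offset $h$ with $|h|\le M$ and a residue class $\mathcal J\subseteq(M,M+N]$ such that
$$
\sum_{j\in\mathcal J}\big[f(j+h+r,j)-f(j+h,j)\big]\ge\frac N{2M}.
$$

*Step 3: crossing the band repeatedly.* Let $j_0=\min\mathcal J\le2M$. Reach the counts $(j_0+h,j_0)$ in at most $5M$ slots. Then, for each $j\in\mathcal J$, request file 1 for a block of $r$ slots and file 2 for the next block. This takes at most $7N\le T$ slots in all.

The two blocks for $j$ yield $r-r[f(j+h+r,j)-f(j+h,j)]$ expected hits. The best fixed cache serves at least half of all requests. Hence
$$
R_r^\pi\ge\frac{rN}{2M}-\frac{5M}2\ge\frac{rT}{50M},
$$
where we used $N\ge T/16$ and $M^2\le rT/256$. ∎

## C Properties of HYST

Fix a request sequence. Put $B=CW_0=\sqrt{C(1+D)T}$ and $\boldsymbol z_t=\boldsymbol x_t-\lambda_t\boldsymbol 1$. We omit the file index when discussing one file.

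For an interval $I=[\alpha,\beta)$ of slots, let $n(I)$ be the number of requests for the file. Let $G(I)$, $K^\pm(I)$, $\Lambda(I)$ and $Z(I)$ be the sums of $g$, $\kappa^\pm$, $\lambda_t$ and $z_t$ over $I$. Let
$$\omega(I)=\max_{\alpha\le t\le\beta}|p_t-p_\alpha|.$$
Tracker values at the end of a stage are taken before the reset.

The following facts are immediate from (1), (2) and the promotion rule.

- **(F1)** $|p_{t+1}-p_t|\le1/w$, and $p$ rises only when the file is requested. Since the total mass is constant, $\|\boldsymbol p_{t+1}-\boldsymbol p_t\|_1\le2/W_0$.
- **(F2)** Each $v_{t+1}$ lies between $v_t$ and $p_{t+1}$. So every term of $g$ is nonnegative.
- **(F3)** $g\le w|p_{t+1}-p_t|/2$, $\kappa^+\le x_t$ and $\kappa^-\le\lambda_t$.
- **(F4)** Every stage has $G,K^+,K^-\le5w$. Hence $|Z(I)|\le7w$ for every interval $I$ within it.

**Lemma 1.** *Over all stages at level $k$, we have $\sum(G+K^+)\le15CW_k$ and $\sum e\le5C$. The probabilities with which files first reach a level at least $k$ also sum to at most $5C$.*

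*Proof.* By (F1) and (F3), one slot adds at most $W_k+1\le2W_k$ to the first sum. Once that sum reaches $13CW_k$, level $k$ stays empty.

The other two claims are clear for $k=0$. For $k\ge1$, a file promoted from level $k-1$ with $p>0$ has $G+K^+\ge4W_{k-1}$, so there are at most $15C/4$ such files. In each claim, all remaining files arrive in a single closing, with total mass at most $C$. ∎

**Lemma 2.** *Let $I=[\alpha,\beta)$ lie in one stage, let $u\in[0,1]$, and put $E_t=\frac w2[(p_t-u)^2+\sum_v\gamma_v(v_t-u)^2]$. Then*
$$
\sum_{t\in I}(p_{t+1}-u)z_t=E_\beta-E_\alpha+G(I)+(1-u)K^+(I)+uK^-(I)+\sum_{t\in I}q_t,
$$
*where $0\le q_t\le|p_{t+1}-p_t|$.*

*Proof.* Multiply (2) by $p'-u$. For each tracker,
$$
(p'-u)(v'-v)=(p'-v')(v'-v)+\tfrac12\big[(v'-u)^2-(v-u)^2+(v'-v)^2\big],
$$
and the same identity holds with $p$ in place of $v$. Also $(p'-u)(\kappa^+-\kappa^-)=(1-u)\kappa^++u\kappa^-$. The squared increments contribute $q_t\le w(p'-p)^2\le|p'-p|$. Now sum over $I$. ∎

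**Lemma 3.** *For every $\boldsymbol u\in\{0,1\}^L$ with at most $C$ ones, $\sum_t\langle\boldsymbol u-\boldsymbol p_{t+1},\boldsymbol z_t\rangle\le2B$.*

*Proof.* By Lemma 2, a stage contributes at most $w(u-e)^2-H$, where
$$H=G+(1-u)K^++uK^-\ge0.$$
Call $w(u-e)^2$ its entry cost. The entry costs at level 0 total at most $2CW_0=2B$. We show that the terms $H$ pay for all other entry costs.

A promotion from width $w$ has entry cost at most $2w$. If $K^+$ triggered it, the new entry value is 1. If $K^-$ triggered it, the new entry value is 0. So in every case either the entry cost is zero or the finished stage has $H\ge4w$. Half of $H$ pays for the promotion.

Closing level $k$ has total entry cost at most $W_{k+1}\|\boldsymbol u-\boldsymbol p\|_2^2\le4CW_k$. At most $C$ stages at level $k$ have $u=1$, and each has $K^+\le5W_k$. The stages at this level thus have $\sum H\ge13CW_k-5CW_k=8CW_k$. Their remaining halves pay for the closing. ∎

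The next lemma says that an oscillation must either earn credit or use many requests.

**Lemma 4.** *Let $I=[\alpha,\beta)$ lie in one stage, and let $1\le J\le\lceil\log T\rceil$. Then*
$$
\omega(I)^2\le64J^3\,\frac{G(I)}w+8\cdot4^{-J}\,\frac{n(I)^2}{w^2}.
$$

*Proof.* Suppose first that $\omega(I)=p_c-p_\alpha$ for some $c$. Let $\tilde v_j$ follow the floor rule in (1), starting from the value $p_\alpha$ at time $\alpha$, and let $\tilde v_0=p$. The rule is monotone, so $p\ge\tilde v_{j-1}\ge\tilde v_j\ge v_j^-$.

The gap $\delta_j=\tilde v_{j-1}-\tilde v_j$ starts at zero and does not grow when $p$ falls. When $p$ rises, both $\delta_j$ and $v_j^-$ grow by $2^{-j}(p'-p)$. Then $\delta_j^2$ grows by at most
$$
2\delta_j'\,2^{-j}(p'-p)\le2\big(p'-(v_j^-)'\big)\big((v_j^-)'-v_j^-\big).
$$
Hence $\sum_j\gamma_j\delta_j^2\le2G(I)/w$ at time $c$. Since $\sum_{j\le J}1/\gamma_j\le4J^3$, the Cauchy–Schwarz inequality gives
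$$
p_c-\tilde v_{J,c}=\sum_{j\le J}\delta_j\le\sqrt{8J^3G(I)/w}.
$$
Moreover, $\tilde v_{J,c}-p_\alpha$ is at most $2^{-J}$ times the upward variation of $p$, and that variation is at most $n(I)/w$.

If instead $\omega(I)=p_\alpha-p_c$, the same argument applies to the ceilings. The downward variation up to time $c$ is at most $n(I)/w+\omega(I)$. In both cases,
$$
\omega(I)\le\sqrt{8J^3G(I)/w}+2^{-J}\big(n(I)/w+\omega(I)\big).
$$
Rearranging and squaring proves the lemma. ∎

*Reduction to the lag loss.* By (3), (F1) and the triangle inequality, the switching cost under any schedule is at most $2DT/W_0\le2B$. A difference of two vectors of mass $C$ has the same inner product with $\boldsymbol x_t$ as with $\boldsymbol z_t$. Lemma 3 therefore bounds the regret, in both settings, by $4B+\mathcal E$, where
$$
\mathcal E=\sum_t\langle\boldsymbol p_{t+1}-\boldsymbol p_{a(t)},\boldsymbol x_t\rangle=\sum_t\langle\boldsymbol p_{t+1}-\boldsymbol p_{a(t)},\boldsymbol z_t\rangle.\tag{4}
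$$
This type of decomposition is standard for delayed feedback; see [15].

*Low and high levels.* Each proof below fixes a partition into blocks and a threshold $\rho\le T$ with $Q\le2C\rho^2$. Level $k$ is *low* if $W_k<\rho$, and *high* otherwise. A low level has *depth* $m=\lceil\log(\rho/W_k)\rceil\ge1$, so that
$$2^{-m}\rho\le W_k<2^{1-m}\rho.$$
Different low levels have different depths, and their widths sum to less than $2\rho$.

A *phase* of a file is either one low stage or the union of all its high stages. A *piece* is a nonempty intersection of a phase with a block. Over all pieces of all files, $\sum n(I)^2\le Q$. Lemma 4 with $J=m$ and Lemma 1 give, for a low level $k$ of depth $m$,
$$
\sum_{\text{pieces }I\text{ at level }k}\omega(I)^2\lesssim m^3C+\frac{4^{-m}Q}{W_k^2}\lesssim m^3C.\tag{5}
$$

## D Proof of part (c) of Theorem 1

Take $\rho=\sqrt{rT/C}$, so that $rT/\rho=C\rho=\sqrt{CrT}$. We show that $\mathcal E\lesssim B+C\rho$. If $r>\rho$, then $\mathcal E\le T\le C\rho$, so assume $r\le\rho$.

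Call a file *heavy* if it receives at least $\rho$ requests, and *light* otherwise. There are at most $T/\rho$ heavy files, so we can afford a loss of $O(r)$ for each.

Let $t^*$ be the last slot in which some light file is low, or 0 if there is none. By (F4), that file's total income up to $t^*$ is at least $-14\rho$. It has fewer than $\rho$ requests, so $\sum_{t\le t^*}\lambda_t\le15\rho$. Therefore
$$
\sum_{t\le\min\{T,\,t^*+r\}}\lambda_t\sum_i p_{a(t),i}\le16C\rho.\tag{6}
$$

For each file, let $b(t)$ be the first slot of its piece containing $t$. In the second form of (4), write
$$
p_{t+1}-p_{a(t)}=(p_{t+1}-p_{b(t)})+(p_{b(t)}-p_{a(t)}).
$$
Steps 1–3 bound the contribution of the first bracket, and Step 4 that of the second.

*Step 1: high phases.* The total upward variation in high phases is at most $T/\rho$. By Lemma 1, the downward variation exceeds it by at most $5C$. Each increment appears in at most $r$ terms, and $|z_t|\le1$. The contribution is at most $r(2T/\rho+5C)\le7C\rho$.

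*Step 2: low pieces.* Apply Lemma 2 to a low piece $I=[\alpha,\beta)$ with $u=p_\alpha$. By (F2), $|v_\beta-p_\alpha|\le\max\{|v_\alpha-p_\alpha|,\omega(I)\}$. Hence $E_\beta-E_\alpha\le w\,\omega(I)^2$, and the piece contributes at most
$$
w\,\omega(I)^2+G(I)+K^+(I)+\sum_{t\in I}|p_{t+1}-p_t|+p_\alpha K^-(I).
$$
By (5) and Lemma 1, the first three terms total $O(C\rho\sum_m m^32^{-m})=O(C\rho)$. By (F1), the fourth totals at most $2B$.

*Step 3: the underflow term $p_\alpha K^-(I)$.* Consider light files first. The first piece of a stage contributes at most $5we$, and these terms total $O(C\rho)$ by Lemma 1. Every other piece starts a block, so $p_\alpha K^-(I)\le\sum_{t\in I}p_{a(t)}\lambda_t$. These terms are covered by (6).

Now consider heavy files. If $K^-(I)>0$, then $p$ reaches 0 during the piece, so $p_\alpha\le\omega(I)$. At depth $m$,
$$
p_\alpha K^-(I)\le2^{m/2}w\,\omega(I)^2+2^{-m/2}K^-(I)^2/w.
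$$
Within a stage, $\sum_I K^-(I)^2\le rK^-\le5rw$. Summing over heavy files and depths, and using (5), bounds the total by a constant times
$$
\sum_{m\ge1}2^{-m/2}\big(m^3C\rho+rT/\rho\big)\lesssim C\rho.
$$

*Step 4: phases that begin inside a block.* The second bracket is nonzero only on the first piece $I$ of a phase that begins after the first slot $c$ of its block. That piece contributes $(e-p_c)Z(I)$, where $e$ is the entry value of the phase.

For a light file, this is at most $e|Z(I)|+p_c\Lambda(I)$. We have $|Z(I)|\le7w$ in a low phase and $|Z(I)|\le r$ in a high one. So the first terms total $O(C\rho)$ by Lemma 1. The file is low in the slot before $I$, so $I$ ends by slot $t^*+r$, and (6) covers the second terms.

For a heavy file, consider the blocks that contain such a piece, and let $w$ be the file's width in the first slot of the block. These widths are distinct. There are three kinds of block.

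- If $w\ge r$, then $p$ moves by at most $r/w$ in the block, which therefore contributes at most $r^2/w$. These blocks total at most $2r$.
- At most one block starts with $w<r$ and contains a slot of width at least $r$. It contributes at most $r$.
- In the remaining blocks, every phase is a low stage of width less than $r$. By (F4), they total at most $14r$.

Heavy files thus contribute at most $17rT/\rho=17C\rho$. Adding the four steps proves the claim. ∎

## E Proof of part (d) of Theorem 1

*The bound $L\sqrt Q$.* Take $\rho=\sqrt Q\ge r$ and follow Appendix D. In Step 1, (F1) bounds each file's contribution by $\sum_i r_i^2/\rho=\rho$. Step 2 is unchanged. By (F4), each file contributes at most $10\rho$ in Step 3, and at most $14\rho+r$ in Step 4. Hence $\mathcal E\lesssim B+L\sqrt Q$. Finally, $B=\sqrt{CT}\le\sqrt{CQ}$.

*The bound $\sqrt{CQ}\log^2(2Q/T)$.* Take $\rho=\sqrt{Q/C}$ and use the first form of (4). Let $e(I)$ be the entry value if $I$ is the first piece of its phase, and 0 otherwise. Put $\bar\omega(I)=2\omega(I)+e(I)$.

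Consider a request in slot $t$, and let $I$ be the requested file's piece containing $t$. Whenever $a(t)$ lies in the same block as $t$,
$$
p_{t+1}-p_{a(t)}\le\begin{cases}n(I)/\rho+e(I)&\text{if $I$ is high},\\ \bar\omega(I)&\text{if $I$ is low}.\end{cases}
$$
By Lemma 1 and the Cauchy–Schwarz inequality, high pieces contribute at most $Q/\rho+\sqrt{5CQ}\lesssim C\rho$. So these requests contribute to $\mathcal E$ at most
$$
O(C\rho)+\sum_{I\text{ low}}\bar\omega(I)\,n(I).\tag{7}
$$
By Lemma 1, (5) also holds for $\bar\omega$. All depths are at most $\log(2Q/T)$, so $\sum\bar\omega(I)^2\lesssim C\log^4(2Q/T)$. Since $\sum n(I)^2\le Q$, the Cauchy–Schwarz inequality completes the proof. ∎

## F Proof of Theorem 2

*Part (a).* Let $\mathrm{OPT}(t)$ be the number of hits of the best fixed cache on the first $t$ requests. We compare the growth of $\mathrm{OPT}$ with the policy's net reward, one segment at a time. The initial wait costs at most $\min\{T,T_0\}\le\sqrt{T_0T}$.

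An epoch of length $\ell\ge T_0$ consists of an LFU segment and possibly a HYST segment. In a segment that starts at $t_1$, replace $a(t)$ by $\max\{a(t),t_1\}$. This affects at most $\min\{r,\ell\}\le\sqrt{r\ell}$ slots. Changing the list at the start of a segment costs at most $CD\le\sqrt{CD\ell}$.

In an LFU segment ending at $t_2$, the published list is constant and attains $\mathrm{OPT}(t_2-1)$. So $\mathrm{OPT}$ grows by at most one more than the hits of that list. In a HYST segment, $\mathrm{OPT}$ grows by at most the optimum for that segment alone. Theorem 1(c) applies, and its proof bounds the switching cost of the published lists themselves.

The epoch therefore costs $O(\sqrt{C(r+D)\ell})$. Epoch lengths double and are at most $T$, so the total is $O(\sqrt{C(r+D)T})$.

*Part (b).* For $j\le C<k$, let $S_n$ be the count of file $j$ minus that of file $k$ after $n$ requests. By Hoeffding's lemma, $\exp(-\Delta_{\min}S_n+n\Delta_{\min}^2/2)$ is a supermartingale. The maximal inequality gives
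$$
\mathbb P(S_{n'}\le0\text{ for some }n'\ge n)\le e^{-n\Delta_{\min}^2/2}.
$$
By a union bound, the last slot $\tau'$ in which the LFU list is wrong has $\mathbb E\tau'\lesssim\Delta_{\min}^{-2}\log L$.

After slot $\tau=\max\{T_0,2\tau'\}$, L-HYST always publishes the optimal list. It therefore makes at most $C\tau$ fetches, and at most $\tau+r$ requests are served from another list. Since $\boldsymbol x_t$ is independent of $\boldsymbol y_{a(t)}$, the regret is at most $r+(1+CD)\mathbb E\tau$. ∎

## G Proof of Theorem 3

Take $\rho=\sqrt{rT/C}$. Form two partitions, one by cutting after the even multiples of $r$ and one by cutting after the odd multiples. Each has blocks of length at most $2r$, and so has $Q\le2C\rho^2$. For every $t$, the slots $a(t)$ and $t$ share a block in at least one partition. It thus suffices to bound the sum in (7) for each partition.

In a low piece $I$, each floor rises by at most $n(I)/(2w)$ and each ceiling by at most $\omega(I)$. Floors and ceilings each have total weight at most $1/2$. Summing (2) gives
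$$
n(I)-\Lambda(I)\le\tfrac32w\,\omega(I)+\tfrac14n(I)+K^+(I).
$$
Consequently,
$$
n(I)\le2\big[w\,\omega(I)+K^+(I)+\min\{n(I),\Lambda(I)\}\big].
$$
Multiply by $\bar\omega(I)\le3$ and sum over low pieces. By (5) and Lemma 1, the first two terms total $O(C\rho)$.

For the last term, Lemma 3 with $\boldsymbol u=\boldsymbol 0$ bounds the total price:
$$
C\sum_t\lambda_t=\sum_t\langle\boldsymbol p_{t+1},\boldsymbol x_t\rangle-\sum_t\langle\boldsymbol p_{t+1},\boldsymbol z_t\rangle\le T+2B\le3T.
$$
A block contains at most $2r$ requests, so
$$
\sum_I\min\{n(I),\Lambda(I)\}^2\le\sum_I n(I)\Lambda(I)\le2r\sum_t\lambda_t\le\frac{6rT}C.
$$
All depths are at most $\log(2r)$, so $\sum\bar\omega(I)^2\lesssim C\log^4(2r)$. By the Cauchy–Schwarz inequality, the last term totals $O(\sqrt{rT}\log^2(2r))$. This proves the bound for HYST.

When $D=0$, Appendix F uses the schedule only through the condition $t-a(t)<r$ and the guarantee for HYST. It therefore gives both claims for L-HYST. ∎
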